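# Optimal Retrieval Time of Alternating Minimization for Bilinear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study full-batch alternating minimization for bilinear regression with Gaussian covariates, when the number of samples $P$ and the dimension $N$ grow with $P/N\to\kappa$. Okajima and Takahashi deduced from a replica computation that a random start has no overlap with the targets after any fixed number of iterations. We prove this for every biconvex loss, without smoothness or growth assumptions, and extend it to a growing number of iterations. Below an explicit threshold $\kappa_c$, the overlap vanishes for $N^{1/2-\varepsilon}$ iterations. Above it, the overlap vanishes for $(1-\varepsilon)\log N/(2\log\rho(\kappa))$ iterations, where $\rho(\kappa)$ is given by a variational formula. The bounds remain true when the convex losses are chosen adaptively from the whole past. In that class, both the threshold and the constant are optimal.

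## 1 Introduction

Alternating minimization (AM) treats a non-convex objective in two blocks of variables as a sequence of convex problems. Each step solves a full regression problem, so it can be much more powerful than a gradient step. We ask how many such steps are needed to detect a planted signal from a random start.

For bilinear regression, Okajima and Takahashi [1] used the replica method to obtain an effective description of AM with a general biconvex loss. Their Claim 1 states that, within this description, a random start has zero overlap for finite $\kappa$ and a finite number of iterations. The derivation is not rigorous. It also takes $N\to\infty$ first, and so leaves the duration of the uninformative period open.

Rigorous results cover neighbouring settings. For the square loss, convergence from a random start is known with fresh samples at each step [2], and with $N\log^4N$ dense Gaussian measurement matrices [3]. The closest work on full-batch dynamics is that of Celentano, Cheng, Pananjady and Verchand [4]. They prove a state evolution with finite-sample bounds for sequences of saddle-point problems, under strong convexity, smoothness and Lipschitz assumptions.

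More is known for first-order methods. Approximate message passing (AMP) is optimal among them at fixed time [5], logarithmic lower bounds hold for matrix–vector queries in spiked models [6], and randomly initialized AMP attains weak recovery in phase retrieval in $O(\log N)$ steps [7]. A bound on matrix–vector products does not limit AM with an arbitrary loss, because a single ill-conditioned convex problem may take very many products to solve.

Our approach is an exact change of variables for one convex problem. It is a Kac–Rice formula, as used for empirical risks in [11, 12], combined with the Jacobian of Steiner's formula from integral geometry (see [13]). We iterate it in the manner of Bolthausen's conditioning [14] and, as in [6], compare the planted model with a null model.

**Summary of main results.**

- Every convex step is the projection of an almost Gaussian vector onto a convex set, with constants that do not depend on the loss (Section 3.1).
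- For $\kappa>\kappa_c$, the squared overlap after $t$ iterations is at most $N^{-1+o(1)}\rho^{2t}$. For $\kappa<\kappa_c$, it is at most $t(\log N)^C/N$ up to $t=N^{1/2-\varepsilon}$ (Section 4).
- A scheme with quadratic losses and memory attains the rate $\rho$. The optimal retrieval time is therefore $(1+o(1))\log N/(2\log\rho)$ (Section 4).

## 2 The model

Let $A,B\in\mathbb R^{P\times N}$ have i.i.d. $\mathcal N(0,1/N)$ entries and let $u^\star,v^\star,u^0\sim\mathcal N(0,\mathrm{Id}_N)$, all independent. This is the case $m_0=0$ of [1]. We observe
$$y_\mu=(Au^\star)_\mu(Bv^\star)_\mu ,\qquad \mu=1,\dots,P,$$
and $P/N\to\kappa\in(0,\infty)$. Given $\lambda>0$ and a real-valued loss $\ell(a,b;y)$ that is convex in $a$, convex in $b$ and measurable in $y$, AM starts from $u^0$ and minimizes
$$\sum_\mu\ell\big((Au)_\mu,(Bv)_\mu;y_\mu\big)+\frac\lambda2\big(|u|^2+|v|^2\big)\tag{1}$$
alternately in $v$ and $u$. This produces $v^1,u^1,v^2,u^2,\dots$

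We work with a larger class. Index half-steps by $s$, with $w_{2t}=u^t$ and $w_{2t-1}=v^t$. Put $X_s=A$ for even $s$ and $X_s=B$ for odd $s$. The parity of $s$ is called its *side*.

**Definition.** An *alternating convex scheme* is an iteration
$$w_s=\operatorname*{arg\,min}_{w\in\mathbb R^N}\ \Phi_s(X_sw)+\frac\lambda2|w-\bar w_s|^2,\qquad s\ge1,\tag{2}$$
where $\Phi_s:\mathbb R^P\to\mathbb R$ is convex and $C^2$, and $\bar w_s$ is a linear combination of earlier iterates of the same side. The value $\Phi_s(x)$ and the coefficients of $\bar w_s$ are measurable in $y$ and jointly continuous in $x$ and the history $(w_j,X_jw_j)_{j<s}$. The scheme may depend on $N$ arbitrarily.

The class allows proximal terms, momentum, reweighting and non-separable losses. No bound on $\Phi_s$ or its derivatives is assumed.

Let $\cos_u^t$ be the cosine between $u^t$ and $u^\star$, and define $\cos_v^t$ likewise. The cosine of a zero iterate is $0$. The product cosine similarity $m^t$ of [1] is the limit of $\mathbb E[\cos_u^t\cos_v^t]$. We write "w.h.p." for "with probability tending to one".

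## 3 Finite-size analysis for alternating minimization

### 3.1 A convex step as a Gaussian projection

Let $\varphi$ denote the standard Gaussian density, and let $N$ exceed a universal constant.

**Lemma 1.** *Let $F:\mathbb R^p\to\mathbb R$ be convex and $C^2$, with $\nabla F(0)\ne0$. Let $M$ be a $p\times(\nu+1)$ matrix of i.i.d. $\mathcal N(0,1)$ entries, where $N-\sqrt N\le\nu\le N$. Let $w$ minimize $F(Mw)+\lambda|w|^2/2$, with optimal value $\hat l$, and put*
$$e=\frac w{|w|},\quad k=Me,\quad r=\frac{\nabla F(Mw)}{|\nabla F(Mw)|},\quad M'=M-ke^{\mathsf T},\quad g=k+\sqrt N\,r .$$

1. *Both $|w|$ and $r$ are functions of $k$. Moreover $\tau:=-\langle r,k\rangle>0$, $M'e=0$ and $M'^{\mathsf T}r=0$. The law of $(e,k,M')$ is*
$$(2\pi)^{-\nu/2}\varphi(k)\,J\;de\,dk\,\mathcal N(dM'),\qquad J=\det\nolimits_{e^\perp}\big(\tau\,\mathrm{Id}+M'^{\mathsf T}SM'\big).$$
*Here $S=S(k)\succeq0$, $de$ is surface measure, and $\mathcal N$ is the standard Gaussian law on linear maps $e^\perp\to r^\perp$.*
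2. *$\|J\|_{L^q(\mathcal N)}\le N^{2q}\,\mathbb E_{\mathcal N}J$ for every integer $q\ge1$.*
3. *The vector $g$ has density at most $N\varphi$.*
4. *For $l<F(0)$, the sets $C_l=\{x:\min_{a\ge0}[F(ax)+\lambda a^2/2]\le l\}$ are closed, convex and increasing in $l$, and $cC_l\subset C_l$ for $c\ge1$. The projection of $g$ onto $C_{\hat l}$ is $k$.*

The proof is in Appendix A.

### 3.2 Outline of the derivation

Each half-step reveals one new direction $e_s$, one residual direction $r_s$ and one field $g_s$. The past tilts the unrevealed part of the data only through the determinants $J$. Each determinant is a polynomial of degree two in the planted column. Removing the tilt from that column after $s$ steps therefore costs a factor $N^{O(s)}$, whatever the losses are.

A likelihood computation then gives an approximate linear equation for the overlaps of the directions $e_s$ with the target. The losses enter it through the diagonal $f$ of the mean Jacobian of the map $g_s\mapsto\sqrt N r_s$. Convexity forces $0\le f\le1$ and, up to a small error, $\sum_\mu f_\mu\le N$. Restrictions of this kind also underlie the barriers for convex estimators in [15]. Optimizing over $f$ gives the growth rate. A separate use of Gordon's inequality shows that the overlap cannot leave the linear regime in one jump.

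### 3.3 Variational formula for the growth rate

Let $\mathsf h,\mathsf k$ be independent standard Gaussians and $Y=\mathsf h\mathsf k$. Define
$$G(y)=\mathbb E[\mathsf h^2\mid Y=y]-1,\qquad \alpha=\kappa\,\mathbb E\,G(Y)^2,\qquad\beta=\kappa\,\mathbb EY^2=\kappa,\qquad \kappa_c=\frac1{1+\mathbb E\,G(Y)^2}.$$
Numerically $\kappa_c\approx0.59$. This threshold has the form known from weak recovery in single- and multi-index models [8, 9, 10].

Call a function $f(Y)$ *admissible* if $0\le f\le1$ and $\kappa\mathbb Ef\le1$. Set
$$\Gamma=\sup_{f\text{ admissible}}\ \frac{1-\kappa\,\mathbb Ef^2}{(1+\kappa\,\mathbb E[fG])^2},\tag{3}$$
and let $\rho=\rho(\kappa)$ be the positive root of
$$\rho^2=\Gamma\beta\,\rho+1+\Gamma(\alpha-1).\tag{4}$$

These quantities are well defined. Since $1+G>0$ almost surely, there is $\eta\in(0,1)$ with $\kappa\Pr(1+G<\eta)\le\frac12$. Then every admissible $f$ satisfies
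$$1+\kappa\mathbb E[fG]=1-\kappa\mathbb Ef+\kappa\mathbb E[f(1+G)]\ge\eta/2,\tag{5}$$
so $\Gamma<\infty$. If $\alpha<1$ and $a=\kappa\mathbb Ef^2$, Cauchy–Schwarz gives
$$(1-a)(1-\alpha)\le(1-\sqrt{a\alpha})^2\le(1+\kappa\mathbb E[fG])^2 .$$
Hence in all cases
$$1+\Gamma(\alpha-1)\ge0,\tag{6}$$
and (4) has exactly one positive root. Evaluating (4) at $1$ shows that $\rho-1$ has the sign of $\alpha+\beta-1=\kappa/\kappa_c-1$.

## 4 Characterization of the retrieval time

For $\kappa>\kappa_c$ put
$$T_\star=\frac{\log N}{2\log\rho(\kappa)}.$$

**Theorem 1.** *Fix $\varepsilon\in(0,\frac12)$.*

**(a)** *Let $\kappa>\kappa_c$. For every alternating convex scheme, w.h.p.*
$$\max\{(\cos_u^t)^2,(\cos_v^t)^2\}\le N^{-1+\varepsilon}\rho^{2t}\qquad\text{for all }t\ge1 .$$
*For $\kappa=\kappa_c$, where $\rho=1$, the same holds for $t\le C\log N$ with any fixed $C$.*

**(b)** *Let $\kappa<\kappa_c$. There is $C=C(\kappa,\varepsilon)$ such that, for every alternating convex scheme, w.h.p.*
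$$\max\{(\cos_u^t)^2,(\cos_v^t)^2\}\le \frac{t(\log N)^C}{N}\qquad\text{for all }1\le t\le N^{1/2-\varepsilon}.$$

**(c)** *Let $\kappa>\kappa_c$. There are $c>0$ and an alternating convex scheme with separable quadratic $\Phi_s$ such that w.h.p.*
$$\cos_u^t\cos_v^t\ge c\qquad\text{for all }t\ge(1+\varepsilon)T_\star .$$

*The failure probabilities in (a) and (b) tend to zero uniformly over all schemes and all $\lambda>0$.*

Parts (a) and (b) are proved in Appendix B, and part (c) in Appendix C.

### 4.1 No retrieval for any biconvex loss

**Corollary 1.** *Parts (a) and (b) hold for AM on (1), with any biconvex loss and any $\lambda>0$, both allowed to depend on $N$. In particular, both cosines tend to zero in probability, uniformly over $t\le(1-\varepsilon)T_\star$ if $\kappa>\kappa_c$, and over $t\le N^{1/2-\varepsilon}$ if $\kappa<\kappa_c$.*

*Proof.* A finite biconvex function is continuous. Mollifying it in $(a,b)$ preserves biconvexity and gives a scheme of the form (2). At fixed $N$, the iterates converge as the mollification is removed, because every subproblem is strongly convex. Violating (a) or (b) is an open condition on the iterates. The uniform probability bounds therefore pass to the limit by Fatou's lemma. ∎

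For fixed $t$ this gives $m^t=0$ at every $\kappa$, the absence of retrieval predicted by Claim 1 of [1].

**The size of the rate.** A small $f$ supported on $\{G<0\}$ shows that $\Gamma>1$. For $\kappa>\kappa_c$, the rate $\rho$ is thus strictly larger than the rate of Appendix C at $f=0$, where each step is a plain matrix–vector product.

For large $\kappa$, the bound $1+G(y)\ge c/(1+\log_+(1/|y|))$ allows $\eta=c'/\log\kappa$ in (5). Hence $\log\rho=\log\kappa+O(\log\log\kappa)$, and no choice of losses retrieves much faster than $\log N/(2\log\kappa)$ iterations.

## 5 Conclusion and discussion

We have determined, to leading order, the least number of alternating convex minimizations needed for weak retrieval from a random start. The lower bound uses only convexity, so it covers every loss considered in [1].

The scheme that attains the bound uses memory and tuned weights. We do not claim that a fixed memoryless loss attains it. In particular, the critical point of the square loss suggested by the experiments in [1] is not determined here.

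## A Proof of Lemma 1

Let $\psi(k)=\min_{a\ge0}[F(ak)+\lambda a^2/2]$ and $\mathbb H=\{k:\langle k,\nabla F(0)\rangle<0\}$. On $\mathbb H$ the minimizer $a(k)$ is positive and solves $\langle k,\nabla F(ak)\rangle=-\lambda a$. By the implicit function theorem it is $C^1$. So $\nabla\psi=a\nabla F(ak)$ is $C^1$ and nonzero on $\mathbb H$. Put $r(k)=\nabla\psi/|\nabla\psi|$. Then $\langle r(k),k\rangle<0$.

**Part 4.** For $l<F(0)$, we have $k\in C_l$ exactly when $(1,k)$ lies in the cone generated by the convex set $\{(a,x):a\ge0,\ F(x)+\lambda a^2/2\le l\}$. Thus $C_l$ is convex. It is closed because $\psi$ is continuous. Also $\psi(ck)\le\psi(k)$ for $c\ge1$. Since $r(k)$ is the outer normal of $C_{\psi(k)}$ at $k$, the point $k+\sqrt N r(k)$ projects to $k$.

**Part 1.** Almost surely $M^{\mathsf T}\nabla F(0)\neq0$, so $w\ne0$. Optimality along the ray through $w$ gives $k\in\mathbb H$, $|w|=a(k)$ and $r=r(k)$. Stationarity gives $M^{\mathsf T}r=-\tau e$, that is, $M'^{\mathsf T}r=0$.

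Conversely, take a unit vector $e$, a point $k\in\mathbb H$ and a map $M':e^\perp\to r(k)^\perp$. Then $a(k)e$ is stationary for $M=ke^{\mathsf T}+M'$, so it is the minimizer. The parametrization is therefore a $C^1$ bijection onto a set of full measure.

Let $S$ be the restriction of the derivative $Dr(k)$ to $r^\perp$. It is the compression of $\nabla^2\psi/|\nabla\psi|$ to $r^\perp$, and is positive semidefinite because the sublevel sets of $\psi$ are convex. Differentiating the constraints on $M'$ gives
$$dM\,e=dk-M'de=:dk',\qquad P_{e^\perp}dM^{\mathsf T}r=-(\tau\,\mathrm{Id}+M'^{\mathsf T}SM')\,de-M'^{\mathsf T}Dr\,dk' .$$
The remaining block $e^\perp\to r^\perp$ of $dM$ is that of $dM'$ plus a term in $de$. This system is triangular, with Jacobian $J$. Since $\|M\|_F^2=|k|^2+\|M'\|_F^2$, the stated law follows.

**Part 2.** Let $s_i\ge0$ be the eigenvalues of $S$, and write the rows of $M'$ in its eigenbasis. Expansion in principal minors gives
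$$J=\sum_{|\mathcal I|\le\nu}\tau^{\nu-|\mathcal I|}\Big(\prod_{i\in\mathcal I}s_i\Big)\det\big(M'_{\mathcal I}M_{\mathcal I}'^{\mathsf T}\big).\tag{7}$$
Each determinant is distributed as a product of independent $\chi^2_n$ variables with $n=\nu,\dots,\nu-|\mathcal I|+1$. Since $\|\chi_n^2\|_q\le n(1+q/n)$, its $L^q$ norm is at most $e^{q(1+\log N)}\le N^{2q}$ times its mean. Minkowski's inequality concludes.

**Part 3.** By (7), $\mathbb E_{\mathcal N}J/\nu!$ is the coefficient of $x^\nu$ in $e^{x\tau}\prod_i(1+xs_i)$. All coefficients are nonnegative, so
$$\mathbb E_{\mathcal N}J\le\nu!\,N^{-\nu/2}e^{\sqrt N\tau}\det(\mathrm{Id}+\sqrt NS).$$
The last determinant is the Jacobian of $k\mapsto g$. This map is injective. Indeed, if $k,k'$ have the same image $g$ and $\psi(k')\le\psi(k)$, then both are nearest points to $g$ in $C_{\psi(k)}$.

Finally, $\varphi(k)e^{\sqrt N\tau}=e^{N/2}\varphi(g)$. After integrating over $e$, the density of $g$ divided by $\varphi(g)$ is at most
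$$|\mathbb S^\nu|(2\pi N)^{-\nu/2}\nu!\,e^{N/2}=2\,(\nu/2)!\,(2/N)^{\nu/2}e^{N/2}\le C\sqrt N\,e^{(N-\nu)^2/2N}\le N,$$
by Stirling's formula. ∎

## B Proof of Theorem 1(a) and (b)

### B.1 Reductions

Put $L=\log N$ and $\delta=N^{-\varepsilon/200}$. We consider only half-steps with
$$d:=s+1\le\delta^{25}\sqrt N .$$
The symbol $\tilde O(x)$ denotes a quantity bounded by $xL^C$. Constants never depend on the scheme. Products of vectors in $\mathbb R^P$ are entrywise.

Multiply $A$ and $B$ by $\sqrt N$, condition on $|u^\star|$ and $|v^\star|$, and absorb these factors into the scheme. The entries are now $\mathcal N(0,1)$, the targets are uniform unit vectors $\theta_u,\theta_v$, and
$$y=z_uz_v,\qquad z=(z_u,z_v)=(A\theta_u,B\theta_v)\in\mathbb R^{2P}.$$
For $x\in\mathbb R^{2P}$, let $x_\mu\in\mathbb R^2$ be the pair of entries of sample $\mu$.

We condition on $y$ and write $G_\mu=G(y_\mu)$. W.h.p.
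$$N^{-2}\le|y_\mu|\le2L,\quad\Big|\sum_\mu G_\mu\Big|\le N^{2/3},\quad \frac{|G|^2}N=\alpha+o(1),\quad\frac{|y|^2}N=\beta+o(1),\tag{8}$$
and the empirical law of the $G_\mu$ is within $o(1)$ of the law of $G(Y)$ in the distance $W_1$. Fix such a $y$.

The pairs $z_\mu=\pm(e^{x},y_\mu e^{-x})$ are then independent. The sign is fair, and $x$ has density proportional to $e^{-|z_\mu|^2/2}$. Conditioning on $|z|_\infty\le L$ changes the law by $o(1)$ in total variation and the second moments by $O(N^{-10})$. Call the resulting product law $\pi$. It is centred, with covariance
$$\Sigma+O(N^{-10}),\qquad \Sigma=\mathrm{Id}+\mathbf G,\qquad\mathbf G=\begin{pmatrix}\operatorname{diag}G&\operatorname{diag}y\\ \operatorname{diag}y&\operatorname{diag}G\end{pmatrix}.$$
In particular $\|\mathbf G\|=\tilde O(1)$.

Under $\pi$, every entry of $z$ is symmetric, has modulus in $[N^{-3},L]$, and has mean modulus at least $L^{-2}$. For $|y_\mu|\ge1$ the last fact follows from the AM–GM inequality, since both entries of $z_\mu$ have the same law. For $|y_\mu|<1$, the total weight of $x$ is at most $3L$, while $x\in[0,1]$ has weight bounded below.

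Finally, keeping $y$ fixed, add to $z$ an independent noise with a smooth density supported in $[-\varsigma,\varsigma]^{2P}$, where $0<\varsigma\le N^{-7}$. Let $\pi^\varsigma$ be the density of the sum. Our bounds are uniform in $\varsigma$. The iterates are continuous in $(A,B)$, so Fatou's lemma removes the noise at the end.

Let $\mathbb P$ be the law under which $z\sim\pi^\varsigma$ and $A,B$ are standard Gaussian on $\theta_u^\perp,\theta_v^\perp$. Let $\mathbb Q$ be the law with the same $y$ and with $z$ standard Gaussian. Under $\mathbb Q$, the matrices and the targets are independent, and $d\mathbb P/d\mathbb Q=\pi^\varsigma(z)/\varphi(z)$.

### B.2 The record of a run

On each side we maintain a decomposition
$$X=KV^{\mathsf T}+M,\qquad MV=0,\qquad M^{\mathsf T}R=0 .$$
Here $V$ and $R$ have orthonormal columns $e_j$ and $r_j$, the columns of $K$ are $k_j=Xe_j$, and all iterates of that side lie in the span of $V$. We call $M$ the *remainder*. Initially the only data are $e_0=u^0/|u^0|$ and $g_0=k_0=Ae_0$. There is no $r_0$.

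At step $s$, minimizing (2) over the component in the span of $V$ leaves the problem of Lemma 1 for $M:V^\perp\to R^\perp$, with
$$F(x)=\min_a\Big[\Phi_s(Ka+x)+\frac\lambda2|Va-\bar w_s|^2\Big],\qquad x\in R^\perp .$$
This $F$ is convex, and it is $C^2$ by the implicit function theorem. If $\nabla F(0)=0$, then $w_s$ already lies in the span of $V$. In that case we continue the decomposition with a nonzero linear $F$, chosen from the past.

Lemma 1 supplies $e_s,k_s,r_s,g_s$ and the new remainder. The *record* $\omega_s=(u^0,(e_j,k_j)_{j\le s})$ determines all iterates so far, their images $X_jw_j$, and the next $F$.

From now on we stack the two sides. The matrices $K$ and $\mathbf g$ are $2P\times d$, the matrix $R$ is $2P\times s$, and their columns $k_j,g_j,r_j$ are placed in the block of their side. Let $m_j$ be the inner product of $e_j$ with the target of its side. Put
$$m=(m_0,\dots,m_s),\quad\bar m=(m_1,\dots,m_s),\quad I=I_s=|m|^2,\quad b=\mathbf gm=Km+\sqrt NR\bar m .$$

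For $\bullet\in\{u,v\}$, let $I_\bullet$ be that side's share of $I$, and let $\sigma_\bullet^2=1-I_\bullet$. Let $\hat\theta_\bullet$ be the normalized projection of $\theta_\bullet$ on $V^\perp$. Split the remainder as $\xi_\bullet\hat\theta_\bullet^{\mathsf T}+M_\perp$, with $M_\perp\hat\theta_\bullet=0$. Then
$$z=Km+(\sigma_u\xi_u,\sigma_v\xi_v),\qquad\text{and hence}\qquad R^{\mathsf T}(z-b)=-\sqrt N\,\bar m .\tag{9}$$

Call $\omega_s$ *regular* if $\|K\|\le C\sqrt N$ and every unit $a\in\mathbb R^s$ satisfies
$$|K^{\mathsf T}Ra|\ge\tfrac12\qquad\text{or}\qquad|(Ra)_\mu|\ge N^{-2}\text{ for at least }3d\text{ samples}.\tag{10}$$

Under $\mathbb P$, all records are regular w.h.p. To see this, let $\mathbf X=\operatorname{diag}(A,B)$. Gaussian singular value bounds and a union bound give $\|\mathbf X\|\le C\sqrt N$, and $|\mathbf X^{\mathsf T}x|\ge|x|$ for every $x$ supported on at most $3\sqrt N$ samples. If the second alternative in (10) fails, $Ra$ is within $\sqrt PN^{-2}$ of such a vector. Then $|K^{\mathsf T}Ra|=|\mathbf X^{\mathsf T}Ra|\ge\frac12$.

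### B.3 Two changes of measure

Let $\mathbb Q^\circ$ be the law obtained from $\mathbb Q$ by redrawing the remainder as a standard Gaussian matrix after every step.

**Lemma 2.** *Let $E$ be an event depending on $\omega_s$, the remainders at time $s$, and independent auxiliary variables such as the targets. Then $\mathbb Q(E)\le N^{2d^2}\,\mathbb Q^\circ(E)^{1/3}$.*

*Proof.* Let $\mathbb Q_j$ redraw after steps $1,\dots,j$ only. By Lemma 1(1), the state just after step $j$ has density $J/\mathbb E_{\mathcal N}J$ under $\mathbb Q_{j-1}$ relative to $\mathbb Q_j$. Hölder's inequality and Lemma 1(2) give $\mathbb Q_{j-1}(E)\le N^{2d}\mathbb Q_j(E)^{1-1/d}$. Iterate, using $(1-1/d)^{d-1}\ge1/3$. ∎

Write $\Omega$ for the collection of $\omega_s$ and the $\hat\theta_\bullet$, $M_\perp$ of both sides. By (9), the triple $(\Omega,m,z)$ determines all variables. Define
$$\Lambda(m,z)=e^{NI^2}\prod_{\bullet}\sigma_\bullet^{-P}\exp\Big(\frac{|z_\bullet|^2}2-\frac{|z_\bullet-b_\bullet|^2}{2\sigma_\bullet^2}\Big).$$

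**Lemma 3.** *Let $E$ be an event on which $\omega_s$ is regular and $I\le\frac12$. Let $\Upsilon\ge0$ satisfy $\Upsilon(\Omega,z^\circ)\ge\Lambda(m,z)$ whenever $(\Omega,m,z)\in E$, $z^\circ\in\operatorname{supp}\pi$ and $|z-z^\circ|_\infty\le N^{-6}$. Then*
$$\mathbb P(E)\le N^{Cd}\ \mathbb E_{\mathbb Q}\int\Upsilon(\Omega,z^\circ)\,\pi(dz^\circ).$$

*Proof.* **Removing the determinants.** Apply Lemma 1(1) at every step. Under $\mathbb Q$ and given $\omega_s$, the remainders have density proportional to $\mathcal J=\prod_{j\le s}J_j$ relative to the Gaussian law. Each $J_j$ has degree at most two in any one column of its matrix $M'$. So, given $\Omega$, $\mathcal J$ is a nonnegative polynomial of degree at most $2s$ in $\xi=(\xi_u,\xi_v)$.

Expand it in normalized Hermite polynomials. There are at most $N^{Cd}$ of them, and each is bounded by $N^{Cd}$ on $|\xi|\le N$. By hypercontractivity, each coefficient is at most $\|\mathcal J\|_2\le3^{2s}\|\mathcal J\|_1$. Hence on $|\xi|\le N$ the conditional density of $\xi$ is at most $N^{Cd}\varphi(\xi)$. This range contains all points of $E$ at which $\pi^\varsigma(z)>0$.

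**The Gaussian likelihood.** Under $\mathbb Q$, the vector $m$ is independent of $(\Omega,\xi)$. It consists of coordinates of two uniform unit vectors, so its density is at most $N^{Cd}e^{-NI/2}$.

Put $x=z-Km\in R^\perp$. Then $|z_\bullet-b_\bullet|^2\le|x_\bullet|^2+NI_\bullet$, and so
$$\frac{|x_\bullet|^2}{2\sigma_\bullet^2}+\frac{NI_\bullet}2\ge\frac{|z_\bullet-b_\bullet|^2}{2\sigma_\bullet^2}-NI_\bullet^2 .$$
Multiplying by $d\mathbb P/d\mathbb Q$, and inserting a factor $e^{-|m|^2/2}\ge e^{-1/4}$, we obtain
$$\mathbb P(E)\le N^{Cd}\,\mathbb E_{\mathbb Q}\int e^{-|m|^2/2}dm\int_{R^\perp}dx\ \big[\mathbf 1_E\,\Lambda\,\pi^\varsigma\big]_{z=Km+x}.\tag{11}$$

**Removing the linear constraint.** Cut each branch of each hyperbola into arcs whose length in the logarithmic parameter lies between $N^{-7}/2$ and $N^{-7}$. On a product of arcs, or *cell*, $\pi$ is at most a constant times the mass of the cell times the uniform law in the parameters. Let $\varpi$ be this uniform law convolved with the smoothing noise. On the support of $\varpi$, the function $\mathbf 1_E\Lambda$ is at most the infimum of $\Upsilon$ over the cell. By (11), it is enough to prove
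$$\int e^{-|m|^2/2}dm\int_{R^\perp}\varpi(Km+x)\,dx\le N^{Cd}.\tag{12}$$

The left side is $(2\pi)^{d/2}$ times the density at $0$ of $R^{\mathsf T}(z-Km)$, where $z\sim\varpi$ and $m$ is an independent standard Gaussian vector. The characteristic function of this vector has modulus $|\hat\varpi(Ra)|\,e^{-|K^{\mathsf T}Ra|^2/2}$.

On one arc, write $z_\mu=(h,k)$. The phase $a_1h+a_2k$ has second derivative $a_1h+a_2k$ and third derivative $a_1h-a_2k$ in the parameter. One of these has modulus $|a_1h|+|a_2k|\ge N^{-3}|(a_1,a_2)|$ on the whole arc. By van der Corput's lemma, that sample contributes a factor at most $\min\{1,N^C|(a_1,a_2)|^{-1/3}\}$ to $|\hat\varpi|$.

By (10), the characteristic function is therefore bounded by $e^{-|a|^2/8}+\min\{1,N^C/|a|\}^{d}$. Its integral over $\mathbb R^{d-1}$ is at most $N^{Cd}$. Fourier inversion gives (12). ∎

We will use two bounds on $\Lambda$. For $I\le\frac12$, the inequalities $\sigma_\bullet^{-2}\ge1+I_\bullet$ and $-\log\sigma_\bullet^2\le I_\bullet+I_\bullet^2$ give
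$$\log\Lambda\le\langle z,b\rangle-\frac{|b|^2}2+\sum_\bullet\frac{I_\bullet}2\big(P-|z_\bullet-b_\bullet|^2\big)+CNI^2 .$$
For a regular record, $|b|\le C\sqrt{NI}$. Since $|z|_\infty\le L+1$, we get
$$\log\Lambda\le\tilde O(N\sqrt I).\tag{13}$$
If in addition $\sqrt I\le\delta$ and $|z_u|^2,|z_v|^2\ge P-\delta N$, then
$$\log\Lambda\le\langle z,b\rangle-|b|^2/2+\tilde O(\delta NI).\tag{14}$$
The condition on $z$ holds w.h.p., by (8) and Hoeffding's inequality.

### B.4 Typical records

In the next lemma, $g_j$ and $r_j$ are regarded as vectors in $\mathbb R^P$.

**Lemma 4.** *Outside an event of $\mathbb Q^\circ$-probability $e^{-\delta^5N}$, the record $\omega_s$ has the following properties. We then call it typical.*

**(T1)** *For each $D\in\{G,y,G^2,y^2,Gy\}$, the matrix $(\langle g_i,Dg_j\rangle)_{i,j\le s}$ is within $\tilde O(\delta N)$ of $(\sum_\mu D_\mu)\mathrm{Id}$ in operator norm.*

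**(T2)** *For every unit $a$, the vector $\sum_ja_jg_j$ is within $\tilde O(\delta\sqrt N)$ of $[-L,L]^P$.*

**(T3)** *If $s\ge1$, there are $f\in[0,1]^P$ and $\bar r\in\mathbb R^P$ such that*
$$\sum_\mu f_\mu\le N+\tilde O(\delta N),\qquad|\bar r|^2\le1-\frac{|f|^2}N+\tilde O(\delta),\qquad\sqrt N\langle r_s,Gg_s\rangle=\langle f,G\rangle+\tilde O(\delta N),$$
*and $|\langle r_s-\bar r,x\rangle|\le\tilde O(\delta)|x|$ for all $x\in\mathcal W:=\operatorname{span}\{Gg_j,\,yg_j,\,r_j:j<s\}$.*

*Proof.* Each $g_j$ is orthogonal to the earlier residual directions of its side. Complete it to $\tilde g_j\in\mathbb R^P$ by adding independent standard Gaussian components in those directions. Their total squared norm is at most $\delta^2N$, except with probability $e^{-c\delta^2N}$. By Lemma 1(3), each $\tilde g_j$ has conditional density at most $N\varphi$ given the past.

For independent Gaussian vectors, (T1) follows from Bernstein's inequality and (T2) from Gaussian concentration. Each uses a net of size $N^{Cd}$ and fails with probability at most $e^{-c\delta^2N}$. The extra factor $N^d$ is negligible.

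For (T3), condition on the past. Extend the sets $C_l$ of step $s$ to cylinders in $\mathbb R^P$ along the earlier residual directions of that side. Let $\zeta$ be standard Gaussian in $\mathbb R^P$, and put $\mathcal D(l)=\mathbb E\operatorname{dist}(\zeta,C_l)$. The probability of a union of nested events is the supremum of their probabilities. Since the $C_l$ are nested, Gaussian concentration gives
$$\Pr\big(\exists\,l:\ \operatorname{dist}(\zeta,C_l)=\sqrt N,\ |\mathcal D(l)-\sqrt N|>\varrho\big)\le2e^{-\varrho^2/2}.\tag{15}$$

Take $\varrho=\delta^2\sqrt N$. We always have $\operatorname{dist}(\tilde g_s,C_{\hat l})=\sqrt N$, and $2Ne^{-\varrho^2/2}<1$. So there is a level $l_0$, depending only on the past, with $|\mathcal D(l_0)-\sqrt N|\le\varrho$. Let $\Psi(x)=x-\Pi_{C_{l_0}}x$, where $\Pi$ denotes projection.

For closed convex sets $C\subset C'$,
$$|\Pi_Cx-\Pi_{C'}x|^2\le\operatorname{dist}(x,C)^2-\operatorname{dist}(x,C')^2 .$$
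Except with probability $2Ne^{-\varrho^2/2}$, we have $\big||\Psi(\tilde g_s)|-\sqrt N\big|\le2\varrho$. Applying the inequality to $C_{l_0}$ and $C_{\hat l}$ then gives
$$|\sqrt Nr_s-\Psi(\tilde g_s)|\le C\delta\sqrt N .\tag{16}$$

Define $\bar r=\mathbb E\Psi(\zeta)/\sqrt N$ and $f_\mu=\mathbb E[\zeta_\mu\Psi_\mu(\zeta)]=\mathbb E\,\partial_\mu\Psi_\mu(\zeta)$. The map $\Psi$ is monotone and $1$-Lipschitz, so $f_\mu\in[0,1]$. Bessel's and Poincaré's inequalities give
$$N|\bar r|^2+|f|^2\le\mathbb E|\Psi|^2\le\mathcal D(l_0)^2+1,$$
which is the second assertion of (T3).

For $D\in\{1,G\}$, the function $\langle\Psi(\zeta),D\zeta\rangle$ has mean $\langle f,D\rangle$ and gradient $\tilde O(|\zeta|+\sqrt N)$. Apply the Gaussian moment inequality $\|H-\mathbb EH\|_q\le C\sqrt q\,\|\nabla H\|_q$ with $q=\delta^2N$. The function is within $\tilde O(\delta N)$ of its mean, except with probability $e^{-\delta^2N}$. With (16), the case $D=G$ gives the third assertion. The case $D=1$ gives the first, because $\sqrt N\langle r_s,g_s\rangle=N-\sqrt N\tau<N$.

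Finally, $|P_{\mathcal W}(\Psi-\mathbb E\Psi)|$ is $1$-Lipschitz and has second moment at most $\dim\mathcal W\le3d$. Gaussian concentration and (16) give the last assertion. ∎

### B.5 A linear equation for the overlaps

**Lemma 5.** *Under $\mathbb P$, w.h.p., every $s$ with $I_s\le2\delta^{12}$ has a typical record and satisfies*
$$\big|\sqrt N\,\bar m+R^{\mathsf T}\mathbf Gb\big|^2=\tilde O(d+\delta NI_s).\tag{17}$$

*Proof.* By Lemmas 2–4 and (13), the probability of a regular, non-typical record with $I\le2\delta^{12}$ is at most
$$N^{Cd^2}\exp\big(\tilde O(\delta^6N)-\delta^5N/3\big).$$
The sum of these bounds over $s$ is $o(1)$.

Now fix a regular typical record and a vector $m$ with $I\le2\delta^{12}$. Let $\mathcal K(x)=\log\int e^{\langle z,x\rangle}\pi(dz)$. This is a sum over samples, with Hessian at most $2L^2$ and third derivatives $\tilde O(1)$.

By (T2), $b=b'+b''$ with $|b'|_\infty\le L\sqrt I$ and $|b''|=\tilde O(\delta\sqrt{NI})$. The map $x\mapsto\nabla\mathcal K(x)-\Sigma x$ is $\tilde O(1)$-Lipschitz. By Taylor's formula, its value at $b'$ has norm $\tilde O\big((|b'|_\infty+N^{-10})|b'|\big)$. The same applies along the segment from $0$ to $b$. Hence
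$$|\nabla\mathcal K(b)-\Sigma b|=\tilde O(\delta\sqrt{NI}),\qquad\mathcal K(b)=\tfrac12\langle b,\Sigma b\rangle+\tilde O(\delta NI)=\tfrac12|b|^2+\tilde O(\delta NI).\tag{18}$$
The last equality uses $\langle b,\mathbf Gb\rangle=I\sum_\mu G_\mu+\tilde O(\delta NI)$, from (T1), together with (8).

By (9), the vector in (17) equals $-R^{\mathsf T}(z-\Sigma b)$. Let $H=L^{C_1}(d+\delta NI)$. Let $E$ be the event that this vector has squared norm above $H$, while the record is regular and typical, $I\le2\delta^{12}$, and the conditions of (14) hold.

Take an $N^{-2}$-net of the allowed $m$ and a $\frac12$-net of the unit vectors $a\in\mathbb R^s$. Together they have at most $N^{Cd}$ points. By (14), Lemma 3 applies with
$$\Upsilon=\sum_{m,a}e^{\langle z,b\rangle-|b|^2/2+\tilde O(1+\delta NI)}\ \mathbf 1\big\{\langle Ra,z-\Sigma b\rangle\ge\sqrt H/4\big\}$$
on regular typical records, and $\Upsilon=0$ otherwise.

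For $x>0$ we have $\mathcal K(b+xRa)\le\mathcal K(b)+x\langle\nabla\mathcal K(b),Ra\rangle+L^2x^2$. By Chernoff's bound and (18), each summand has $\pi$-integral at most
$$\exp\big(\tilde O(1+\delta NI)+2L^2x^2-x\sqrt H/4\big).$$
At $x=\sqrt H/(16L^2)$, the last two terms sum to $-H/(128L^2)$. For $C_1$ large this gives $\mathbb P(E)\le N^{Cd}e^{-dL^2}$, whose sum over $s$ is $o(1)$. ∎

### B.6 Absence of jumps

We use Gordon's min–max inequality in the form of [16]. Let $M,\zeta,\zeta'$ be standard Gaussian, let $e,w$ range over compact sets, and let $\chi$ be continuous. Then
$$\Pr\Big(\min_e\max_w\,[w^{\mathsf T}Me+\chi(e,w)]<c\Big)\le2\Pr\Big(\min_e\max_w\,[\,|e|\,w^{\mathsf T}\zeta+|w|\,e^{\mathsf T}\zeta'+\chi(e,w)]\le c\Big).$$
For a compact convex set $C$ with support function $h_C$, we have $\operatorname{dist}(x,C)=\max_{|w|\le1}[w^{\mathsf T}x-h_C(w)]$. It follows that, for $\sigma>0$,
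$$\Pr\Big(\min_{|e|=1}\operatorname{dist}(x+\sigma Me,C)<c\Big)\le2\Pr\big(\operatorname{dist}(x+\sigma\zeta,C)\le\sigma|\zeta'|+c\big).\tag{19}$$
By exhaustion, (19) holds for every closed convex $C$.

**Lemma 6.** *Under $\mathbb P$, w.h.p., $I_{s-1}\le\delta^{100}$ implies $I_s\le2\delta^{12}$ for every $s$.*

*Proof.* Use the variables of time $s-1$ on the side updated at step $s$. Thus the remainder is $M=\xi\hat\theta^{\mathsf T}+M_\perp$. Put
$$\eta=\delta^6,\qquad\sigma=\sqrt{1-\eta^2},\qquad\varrho=\delta^{18}\sqrt N .$$
It suffices to bound the event $E$ that $\omega_{s-1}$ is regular, $I_{s-1}\le\delta^{100}$ and $|\langle e_s,\hat\theta\rangle|>\eta$.

Let $l^\circ<F(0)$ be the optimal value of step $s$ restricted to $\hat\theta^\perp$. On the segment joining the restricted and unrestricted minimizers, the objective is at most $l^\circ$. In particular the segment avoids $0$. On $E$, it contains a point with direction $\pm\eta\hat\theta+\sigma e$, where $e\perp\hat\theta$ is a unit vector. Hence $\pm\eta\xi+\sigma M_\perp e\in C_{l^\circ}$.

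Let $x$ be this side's block of any $z^\circ$ as in Lemma 3. By (9), $|\xi-x|=\tilde O(\delta^{50}\sqrt N)\le\varrho$. Treating the $C_l$ as cylinders, we see that $E$ implies
$$E':\qquad\min_{\pm,\ |e|=1}\operatorname{dist}(\pm\eta x+\sigma M_\perp e,\ C_{l^\circ})\le\varrho .$$
This event depends only on $(\Omega,z^\circ)$. We bound it under $\mathbb Q^\circ\otimes\pi$, where $M_\perp$ is Gaussian and independent of $x$.

Lemma 1 applied to $M_\perp$, together with (15), gives $\mathcal D(l^\circ)\ge\sqrt N-\varrho$ except with probability $2Ne^{-\varrho^2/2}$. By nestedness, it remains to bound $E'$ with $C_{l^\circ}$ replaced by one fixed $C=C_l$ such that $\mathcal D(l)\ge\sqrt N-\varrho$.

The entries of $x$ are independent and symmetric, with mean modulus at least $L^{-2}$. Each therefore dominates $L^{-2}$ times a fair sign in the convex order. In turn, it dominates $L^{-3}$ times a standard Gaussian clipped at $\pm L$. Removing the clipping changes a mean distance by at most $1$. With $\sigma_1^2=\sigma^2+\eta^2L^{-6}\le1$, convexity of the distance gives
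$$\mathbb E\operatorname{dist}(\pm\eta x+\sigma\zeta,C)\ge\mathbb E\operatorname{dist}(\sigma_1\zeta,C)-1\ge\sigma_1\mathcal D(l)-1\ge\sigma\sqrt N+10\varrho .$$
The second inequality uses $C/\sigma_1\subset C$. The third uses $\sigma_1-\sigma\ge\delta^{12}L^{-6}/2$.

Now apply Gaussian concentration in $\zeta$ and $\zeta'$, and Talagrand's inequality for convex Lipschitz functions in $x\in[-L,L]^P$. The right side of (19) with $c=2\varrho$, averaged over $x$, is at most $Ce^{-c'\varrho^2/L^2}$. Hence $(\mathbb Q^\circ\otimes\pi)(E')\le e^{-\delta^{37}N}$.

Lemmas 2 and 3 and (13) give
$$\mathbb P(E)\le N^{Cd^2}\exp\big(\tilde O(\delta^{50}N)-\delta^{37}N/3\big).$$
Since $d^2\le\delta^{50}N$, the sum over $s$ is $o(1)$. ∎

### B.7 The recursion

Work on the events of Lemmas 5 and 6 and on $\{m_0^2\le L^2/N\}$. Every squared cosine up to half-step $s$ is at most $I_s$. We argue by induction on $s$. Whenever $I_{s-1}\le\delta^{100}=N^{-\varepsilon/2}$, typicality and (17) are available at both times $s-1$ and $s$.

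**Part (b).** By (T1) and (8), $|\mathbf Gb|^2=(\alpha+\beta+o(1))NI_s$. So (17) gives
$$\sqrt{I_s-m_0^2}\le\sqrt{(\alpha+\beta+o(1))I_s}+\tilde O\big(\sqrt{d/N+\delta I_s}\big).$$
As $\alpha+\beta<1$, we obtain $I_s=\tilde O(d/N)\le\delta^{100}$. The induction continues while $d\le N^{1/2-\varepsilon/8}$, which covers $t\le N^{1/2-\varepsilon}$.

**Part (a).** Let $x_s$ be the sum of the $m_j^2$ over those $j\le s$ on the side of $s$, with $x_{-1}=0$. Then $I_s=x_s+x_{s-1}$. Write $\mathcal E$ for any term of size $o(I_s)+\tilde O(d/N)$.

At time $s-1$, the block of $\mathbf Gb$ on the side of $s$ is
$$h=G\sum_{j<s,\ j\equiv s}m_jg_j+y\sum_{j<s,\ j\not\equiv s}m_jg_j ,$$
where congruences are modulo two. By (T1), $|h|^2/N=\alpha x_{s-2}+\beta x_{s-1}+\mathcal E$. By (17) at time $s-1$, the projection of $h$ on the earlier residual directions of this side has squared norm $N(x_{s-2}+\mathcal E)$. The orthogonal part $h^\perp\in\mathcal W$ therefore satisfies
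$$|h^\perp|^2/N=(\alpha-1)x_{s-2}+\beta x_{s-1}+\mathcal E .\tag{20}$$

At time $s$ the same block is $h+m_sGg_s$, and $\langle r_s,h\rangle=\langle r_s,h^\perp\rangle$. The last coordinate of (17), together with (T3), gives
$$m_s\Big(1+\frac{\langle f,G\rangle}N\Big)=-\frac{\langle\bar r,h^\perp\rangle}{\sqrt N}+\tilde O\big(\sqrt{d/N+\delta I_s}\big).\tag{21}$$

Couple a uniform index $\mu$ with $Y$ so that $\mathbb E|G_\mu-G(Y)|=o(1)$. By (T3), $\tilde f(Y)=(1-o(1))\,\mathbb E[f_\mu\mid Y]$ is admissible for a suitable prefactor. It satisfies
$$\kappa\mathbb E[\tilde fG]=\langle f,G\rangle/N+o(1),\qquad\kappa\mathbb E\tilde f^2\le|f|^2/N+o(1).$$
By (5), the factor $1+\langle f,G\rangle/N$ is bounded below. By (3) and (T3), $|\bar r|^2\le(\Gamma+o(1))(1+\langle f,G\rangle/N)^2$.

Cauchy–Schwarz in (21), followed by (20), now yields
$$m_s^2\le\Gamma\big[(\alpha-1)x_{s-2}+\beta x_{s-1}\big]+\mathcal E .$$
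Since $x_s=x_{s-2}+m_s^2$, we obtain, uniformly in $s$,
$$x_s\le(\Gamma\beta+o(1))\,x_{s-1}+\big(1+\Gamma(\alpha-1)+o(1)\big)\,x_{s-2}+\tilde O(d/N).$$

The limiting coefficients are nonnegative by (6), and the characteristic equation is (4). For $\rho\ge1$ and $s=O(\log N)$, it follows that $I_s\le N^{-1+o(1)}\rho^s$. While $\rho^s\le N^{1-\varepsilon}$, this is below $\delta^{100}$, so the induction continues. Once $\rho^{2t}>N^{1-\varepsilon}$, the bound in (a) is trivial. ∎

## C Proof of Theorem 1(c)

We return to the normalization of Section 2 and drop the notation of Appendix B. The scheme is an implicit, relaxed version of linearized AMP; see [8, 18] for the explicit version. We analyse it through its generating function, treating the signal as a finite-rank perturbation.

### C.1 The scheme

Choose a continuous, compactly supported $f\ge0$ with $\max f<1$ and $\kappa\mathbb Ef<1$ that nearly attains (3). Let $\tilde G$ and $\tilde y$ be the functions $G$ and $y$ set to zero outside a large interval containing the support of $f$. Put
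$$a=\kappa\mathbb Ef^2,\quad b=\kappa\mathbb E[fG],\quad\gamma=\frac{1-a}{1+b},\quad\tilde\Gamma=\frac\gamma{1+b},\quad\tilde\alpha=\kappa\mathbb E\tilde G^2,\quad\tilde\beta=\kappa\mathbb E\tilde y^2,$$
$$q(x)=1-\tilde\Gamma\tilde\beta\,x-\big(1+\tilde\Gamma(\tilde\alpha-1)\big)x^2 .$$
As in (6), the last bracket is nonnegative. So $q$ has one positive root $1/\tilde\rho$, and any other root is negative with larger modulus. We can make $\tilde\rho>1$ as close to $\rho$ as we wish.

For complex $\zeta$ define the following functions of $y$:
$$F_e=\frac{-(1-\zeta^2)f+\gamma\zeta^2\tilde G}{1-(1-\gamma)\zeta^2},\qquad F_o=\frac{\gamma\zeta\,\tilde y}{1-(1-\gamma)\zeta^2}.$$
Expand $F_e+F_o=\sum_jF_j\zeta^j$ and $c(\zeta):=N^{-1}\sum_\mu F_e(y_\mu)=\sum_jc_j\zeta^j$. Only even $j$ occur in $c$. For $s\ge0$, define $\mathsf w_s\in\mathbb R^N$ and $r_s,g_s\in\mathbb R^P$ by
$$r_s=\sum_{j\le s}F_j\,g_{s-j},\qquad g_s=X_s\mathsf w_s-r_s,\qquad\mathsf w_s+\sum_{j\le s}c_j\mathsf w_{s-j}=X_s^{\mathsf T}r_s+\mathbf 1_{s=0}\,u^0 .\tag{22}$$

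This is a scheme of the form (2). Indeed $F_0=-f$, and $1+c_0\to1-\kappa\mathbb Ef>0$. Put $p_s=\sum_{j\ge1}F_jg_{s-j}$ and $n_s=\mathbf 1_{s=0}u^0-\sum_{j\ge2}c_j\mathsf w_{s-j}$. Then (22) says that $\mathsf w_s$ minimizes
$$\sum_\mu\frac{\frac12f(y_\mu)(X_sw)_\mu^2-p_{s,\mu}(X_sw)_\mu}{1-f(y_\mu)}+\frac{1+c_0}2\Big|w-\frac{n_s}{1+c_0}\Big|^2 .$$
Multiply this objective by $\lambda/(1+c_0)$, take $w_1=0$, and set $w_{s+2}=\mathsf w_s$. On the negligible event $1+c_0\le0$, set all iterates after $u^0$ to zero.

Let $W=(\sum_{s\text{ even}}\mathsf w_s\zeta^s,\ \sum_{s\text{ odd}}\mathsf w_s\zeta^s)$, and define $g(\zeta)$ in the same way. Put $X=\operatorname{diag}(A,B)$ and $W^0=(u^0,0)$, and let $\mathbf F=\begin{pmatrix}F_e&F_o\\F_o&F_e\end{pmatrix}$, with diagonal blocks evaluated at the $y_\mu$. Then (22) reads
$$\mathcal L(X)\binom Wg=\binom{W^0}0,\qquad\mathcal L(X)=\begin{pmatrix}(1+c)\,\mathrm{Id}&-X^{\mathsf T}\mathbf F\\-X&\mathrm{Id}+\mathbf F\end{pmatrix}.\tag{23}$$
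The matrix is invertible at $\zeta=0$, so $W$ is a rational function, analytic near $0$.

Expanding the squares, and using $\gamma(1+b)=1-a$ and $\gamma^2=(1-a)\tilde\Gamma$, gives
$$|1-(1-\gamma)\zeta^2|^2-\kappa\mathbb E\big|{-(1-\zeta^2)}f+\gamma\zeta^2\tilde G\big|^2-\gamma^2\tilde\beta|\zeta|^2=(1-a)\,q(|\zeta|^2).$$
Fix $R_0\in(\tilde\rho^{-1},\tilde\rho^{-1/2})$, close to the right endpoint and with $q(-R_0)\ne0$. On a neighbourhood of the disc $|\zeta|\le R_0$, the identity shows that $\mathbf F$ is analytic and that, for some $\eta>0$,
$$\kappa\,\mathbb E\big(|F_e|^2+|F_o|^2\big)\le1-\eta .\tag{24}$$

### C.2 The noise part

Let $\theta_u,\theta_v$ be the normalized targets. Put $\Theta=\operatorname{diag}(\theta_u,\theta_v)$ and $\Xi=X\Theta$, and let $X_\perp$ be the restriction of $X$ to the orthogonal complement of the range of $\Theta$. Then $X_\perp$ is independent of $(\Xi,y)$, on which we condition. W.h.p. $\|\Xi\|=O(1)$. Write $\mathcal L_0=\mathcal L(X_\perp)$.

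**Lemma 7.** *W.h.p., uniformly on $|\zeta|\le R_0$,*
$$\|\mathcal L_0^{-1}\|\le C,\qquad\Xi^{\mathsf T}\mathbf F\,[\mathcal L_0^{-1}]_{gg}\,\Xi=\Xi^{\mathsf T}\mathbf F\,\Xi+o(1).$$

*Proof.* We use two results of Bandeira, Boedihardjo and van Handel [17, Theorems 2.1 and 2.8]. Let $H=H_0+\sum_i\mathsf g_iH_i$ be a self-adjoint Gaussian matrix of dimension $O(N)$, with $\|\sum_iH_i^2\|=O(1)$ and entry covariance of norm $O(1/N)$. Let $H_{\rm free}$ be obtained by replacing the standard Gaussians $\mathsf g_i$ with free semicircular variables, whose trace is denoted $\tau$. Then w.h.p. the spectrum of $H$ lies within $o(1)$ of that of $H_{\rm free}$. Also, for $x>0$,
$$\big\|\mathbb E(ix-H)^{-1}-(\mathrm{id}\otimes\tau)(ix-H_{\rm free})^{-1}\big\|\le Cx^{-5}/N .\tag{25}$$
We apply these results to the self-adjoint dilation $H$ of $\mathcal L_0$.

The free model can be inverted explicitly on Fock space, in the spirit of [19]. Realize the semicircular variables as $l_{\mu i}+l_{\mu i}^*$, where the $l_{\mu i}$ are creation operators. Then $X_{\rm free}=\mathfrak g+\mathfrak z^*$, with
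$$\mathfrak g=N^{-1/2}\sum E_{\mu i}\otimes l_{\mu i},\qquad\mathfrak z=N^{-1/2}\sum E_{i\mu}\otimes l_{\mu i}.$$
Here the $E$'s are matrix units, and the sums run over the random entries of $X_\perp$. After a rescaling by $1+O(1/N)$, which we ignore, $\mathfrak z$ is an isometry. Moreover $\mathfrak g^*\mathbf F\mathfrak g=c\,\mathrm{Id}$. By (24) and the law of large numbers,
$$\|\mathbf F\mathfrak g\|^2=\|\mathfrak g^*\mathbf F\|^2=N^{-1}\sum_\mu\big(|F_e|^2+|F_o|^2\big)(y_\mu)\le1-\eta/2 .$$

With $\Delta=g-\mathfrak gW$, the system $\mathcal L_{\rm free}(W,g)=(p,p')$ is equivalent to
$$(\mathrm{Id}-\mathfrak z^*\mathfrak g^*\mathbf F)\Delta=p'+\mathfrak z^*p,\qquad(\mathrm{Id}-\mathfrak z\mathbf F\mathfrak g)W=p+(\mathfrak g^*+\mathfrak z)\mathbf F\Delta .$$
Both equations are solved by Neumann series, so $\|\mathcal L_{\rm free}^{-1}\|\le C$. If $p=0$ and $p'$ lies in the vacuum sector, then $\Delta=p'$, and $g=p'+\mathfrak gW$ has vacuum component $p'$. Thus $(\mathrm{id}\otimes\tau)[\mathcal L_{\rm free}^{-1}]_{gg}=\mathrm{Id}$.

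For fixed $\zeta$, the spectral inclusion gives $\|\mathcal L_0^{-1}\|\le C$ w.h.p. A bounded bilinear form of $(ix-H)^{-1}$ is $O(x^{-2}N^{-1/2})$-Lipschitz in the Gaussian variables, so it concentrates. Also $\|(ix-H)^{-1}+H^{-1}\|\le x\|H^{-1}\|^2$, and likewise for $H_{\rm free}$. Using (25), and letting $N\to\infty$ and then $x\to0$, gives the second assertion.

Finally, $\mathcal L_0$ is w.h.p. $O(1)$-Lipschitz in $\zeta$. A finite net therefore gives uniformity. ∎

### C.3 The signal pole

Write $W=\Theta\mu+W_\perp$, with $\mu\in\mathbb C^2$. Equation (23) becomes
$$\binom{W_\perp}g=\mathcal L_0^{-1}\binom{W^0_\perp}{\Xi\mu},\qquad S_N\,\mu=\Theta^{\mathsf T}W^0+\Xi^{\mathsf T}\mathbf F\,[\mathcal L_0^{-1}]_{gW}W^0_\perp,\tag{26}$$
where $S_N=(1+c)\mathrm{Id}-\Xi^{\mathsf T}\mathbf F[\mathcal L_0^{-1}]_{gg}\Xi$ does not depend on $u^0$. By Lemma 7 and the law of large numbers, uniformly on the disc,
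$$S_N\to\mathrm{Id}-\kappa\begin{pmatrix}\mathbb E[F_eG]&\mathbb E[F_oY]\\\mathbb E[F_oY]&\mathbb E[F_eG]\end{pmatrix}$$
in probability. The limit has eigenvectors $(1,\pm1)$, with eigenvalues
$$\frac{(1+b)\,q(\pm\zeta)}{1-(1-\gamma)\zeta^2}.$$

By Rouché's theorem, w.h.p. $\det S_N$ has one simple zero near each of $\pm1/\tilde\rho$. It has at most two other zeros in the disc. They are simple, with modulus at least $1/\tilde\rho+\eta'$ for some fixed $\eta'>0$. The zero $\zeta_N$ near $1/\tilde\rho$ is real, by conjugation symmetry. The residue of $S_N^{-1}$ there has rank one and converges to a nonzero multiple of $\begin{pmatrix}1&1\\1&1\end{pmatrix}$.

By (26), it follows that
$$\operatorname{Res}_{\zeta_N}\mu=Z\,\big((1,1)+o(1)\big),\qquad|\operatorname{Res}_{\zeta_N}W|\le C|Z| .$$
Given the data, $Z$ is a linear form in $u^0$ whose coefficient on $\langle\theta_u,u^0\rangle$ is bounded away from zero. So $|Z|\ge1/\log N$ w.h.p. The residues of $\mu$ at the other poles are bounded linear forms in $u^0$. Hence those of $W$ are $O(\log N)$ w.h.p. On the circle $|\zeta|=R_0$ we have $|W|\le C\sqrt N$.

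The two blocks of $W$ are respectively even and odd in $\zeta$, so the poles $\pm\zeta_N$ contribute equally to $\mathsf w_s$. Cauchy's formula gives, for all $s$,
$$\mathsf w_s=-2\zeta_N^{-s-1}\big[\operatorname{Res}_{\zeta_N}W\big]_{\text{side of }s}+O\big((\tilde\rho^{-1}+\eta')^{-s}\log N\big)+O\big(\sqrt N\,R_0^{-s}\big).$$

Choose the parameters so that $R_0\tilde\rho$ is close enough to $\sqrt\rho$. Then both error terms are $o(|Z|\zeta_N^{-s})$, uniformly for $s\ge(1+\varepsilon/2)\log N/\log\rho$. For these $s$, the inner product of $\mathsf w_s$ with its unit target is $-(2+o(1))Z\zeta_N^{-s-1}$, while $|\mathsf w_s|\le C|Z|\zeta_N^{-s}$. Both cosines are therefore bounded away from zero and have the same sign. Since $w_{s+2}=\mathsf w_s$, this proves (c). ∎
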